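# A Short Proof of Recursive Feasibility and Safety for Anytime Plug-and-Play MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with a limited communication range gain and lose neighbors as they move. Bodmer, Saccani, Zeilinger and Carron showed that a distributed MPC scheme built on cells and safety envelopes remains feasible and collision-free under such changes. Their proof uses four auxiliary results and a case analysis of how the neighbor sets change. This note gives a self-contained proof in two short steps, which never compares the neighbor sets of two instants. The first step shows that no two plans collide, whether or not the agents communicate. The second advances every plan by one stage. Feasibility and safety follow together, under fewer assumptions.

## I. Introduction

In distributed model predictive control (MPC) of a robot team, each robot optimizes its own trajectory with information from nearby robots only. Two robots may therefore commit to their plans before they first come into contact. The controller must stay feasible when they do, since neither can refuse the encounter.

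The anytime plug-and-play scheme of [1] meets this requirement with two local constraints. Cells keep current neighbors apart, and safety envelopes limit how far a plan can travel. Theorem 1 of [1] asserts recursive feasibility, constraint satisfaction and collision avoidance. Its proof develops three propositions and a lemma, sorts the neighbors into retained, lost and new ones, and treats the last prediction stage separately. It then returns to the propositions to obtain safety.

*Contributions:* First, we prove this theorem from the definitions, with no auxiliary results and no case analysis. The invariant is that all pairs of plans are collision-free at all future times. It does not mention the communication graph, so changes of the graph need no treatment. Second, the proof dispenses with position invariance of the dynamics, symmetry of the communication set and optimality of the local solutions. Third, we state the condition on the cell update that is implicit in [1], and show that it cannot be dropped.

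*Related works:* The scheme and the theorem are due to [1], as are two observations used below: the envelopes sum to a subset of the awareness set, and single points can serve as cells. The bound on position increments goes back to [2], where each connected group solves a joint problem. The later work [3] adds connectivity constraints and takes its collision contracts from [1] without reproving their properties.

Shifting the previous solution is the standard feasibility argument in MPC [4]. Plans that remain safe indefinitely appear in [5] and [6]. The closest precedent for our first step is [6, Thm. 1], which uses distance estimates to show that colliding agents must have been neighbors. That result concerns a different protocol, in which neighbors never replan simultaneously. The cells in Section IV are the buffered Voronoi cells of [7], and building separating constraints from the previous plans is also the approach of [8]. A related guarantee under limited sensing and state-only information is given in [9].

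*Notation:* We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_a^b=\{a,\dots,b\}$. The symbol $\oplus$ denotes the Minkowski sum, and $\mathcal S\ominus\mathcal T=\{x: x+\mathcal T\subseteq\mathcal S\}$. The subscript $k|t$ marks a prediction for time $t+k$ made at time $t$. The horizon is $N\ge1$.

## II. Problem Description

### A. System setup

Each agent $i\in\mathcal M$ has dynamics and position

$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad p_i(t)=C_ix_i(t)\in\mathbb R^3. \tag{1}$$

At every time $t\in\mathbb N$ it must satisfy

$$(x_i(t),u_i(t))\in\mathcal X_i\times\mathcal U_i, \tag{2}$$

$$\|p_i(t)-p_j(t)\|\ge\epsilon\qquad\forall j\ne i. \tag{3}$$

Let $\mathcal B$ be the open ball of radius $\epsilon/2>0$ about the origin, and call $p+\mathcal B$ the *body* of an agent at position $p$. Two positions are at least $\epsilon$ apart exactly when their bodies are disjoint.

### B. Communication

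Fix a convex set $\mathcal K\supseteq\mathcal B$. Distinct agents $i,j$ are *neighbors* at time $t$, written $j\in\mathcal N_i(t)$, if

$$(p_i(t)+\mathcal K)\cap(p_j(t)+\mathcal K)\ne\emptyset. \tag{4}$$

In [1], $\mathcal K$ is the centrally symmetric polytope $\bar{\mathcal R}(\mathbf 0)$. As there, plug-and-play refers to agents entering and leaving one another's range at any time.

### C. Problem formulation

**Problem 1.** Show that the local problems defined below remain feasible, and that the closed loop satisfies (2) and (3), however the neighbor sets evolve.

## III. Anytime Plug-and-Play MPC

We recall the scheme of [1] and then prove its guarantees.

### A. Contract ingredients

*1) Cells:* These sets divide the space among current neighbors.

**Definition 1.** The *cells* of agent $i$ at time $t$ are convex sets $\mathcal P_{i,k|t}\subseteq C_i\mathcal X_i$, $k\in\mathbb N_0^N$. The cells of all agents are *admissible* at time $t$ if, for all $i$, all $j\in\mathcal N_i(t)$ and all $k$,

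$$(\mathcal P_{i,k|t}\oplus\mathcal B)\cap(\mathcal P_{j,k|t}\oplus\mathcal B)=\emptyset. \tag{5}$$

*2) Awareness sets and safety envelopes:* These sets restrict the motion of a single agent.

**Definition 2.** The *awareness set* is $\mathcal A:=\mathcal K\ominus\mathcal B$. The *safety envelopes* of agent $i$ are the sets $\alpha_{i,k}\mathcal A$, $k\in\mathbb N_0^{N-1}$, where

$$\alpha_{i,0}\ge\dots\ge\alpha_{i,N-1}\ge0,\qquad\sum_{k=0}^{N-1}\alpha_{i,k}\le1. \tag{6}$$

### B. Local formulation and theoretical analysis

At time $t$, agent $i$ minimizes $\sum_{k=0}^{N-1}J_i(x_{i,k|t},u_{i,k|t})$ over its predicted states and inputs and a pair $(\bar x_i,\bar u_i)$. With $p_{i,k|t}=C_ix_{i,k|t}$, the constraints are

$$x_{i,0|t}=x_i(t), \tag{7a}$$

$$x_{i,k+1|t}=f_i(x_{i,k|t},u_{i,k|t}),\quad(x_{i,k|t},u_{i,k|t})\in\mathcal X_i\times\mathcal U_i, \tag{7b}$$

$$p_{i,k+1|t}-p_{i,k|t}\in\alpha_{i,k}\mathcal A, \tag{7c}$$

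$$p_{i,k|t}\in\mathcal P_{i,k|t}, \tag{7d}$$

$$x_{i,N|t}=\bar x_i=f_i(\bar x_i,\bar u_i),\quad(\bar x_i,\bar u_i)\in\mathcal X_i\times\mathcal U_i. \tag{7e}$$

Here $k\in\mathbb N_0^{N-1}$ in (7b) and (7c), and $k\in\mathbb N_0^N$ in (7d). This is problem (30) of [1].

For $k\ge N$, set $(x_{i,k|t},u_{i,k|t}):=(\bar x_i,\bar u_i)$, $\alpha_{i,k}:=0$ and $\mathcal P_{i,k|t}:=\mathcal P_{i,N|t}$. Call a state–input sequence a *plan* if it is constant for $k\ge N$ and satisfies (7b) and (7c) for all $k\in\mathbb N$. Since (7e) is (7b) on the constant tail, the feasible points of (7) are exactly the plans that start at $x_i(t)$ and lie in the cells.

The cell update is required to retain the previous plans:

$$p_{i,k+1|t}\in\mathcal P_{i,k|t+1}\qquad\forall i\in\mathcal M,\ k\in\mathbb N_0^N. \tag{8}$$

**Theorem 1.** *Let (6) hold. Suppose that at time $t$ the cells are admissible, and that every agent selects a feasible point of (7) and applies its first input. Then:*

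*(a) Constraints (2) and (3) hold at time $t$, and $\|p_{i,k|t}-p_{j,k|t}\|\ge\epsilon$ for all $i\ne j$ and all $k\in\mathbb N$.*

*(b) There exist cells that are admissible at time $t+1$ and satisfy (8). With any such cells, (7) is feasible for every agent at time $t+1$.*

*Consequently, if (7) is feasible for all agents at $t=0$ with admissible cells, and later cells are chosen as in (b), then (7) is feasible at all times. The closed loop satisfies (2) and (3) for all $t\ge0$, however the neighbor sets change.*

*Proof.* The set $\mathcal A=\bigcap_{b\in\mathcal B}(\mathcal K-b)$ is convex, and it contains $\mathbf 0$ because $\mathcal B\subseteq\mathcal K$.

*(a)* By (7c), $p_{i,k|t}-p_i(t)=\sum_{\ell<k}\alpha_{i,\ell}a_\ell$ with $a_\ell\in\mathcal A$. By (6) this is a convex combination of the $a_\ell$ and $\mathbf 0$, so it lies in $\mathcal A=\mathcal K\ominus\mathcal B$. Together with (7d), this gives

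$$p_{i,k|t}+\mathcal B\ \subseteq\ (p_i(t)+\mathcal K)\ \cap\ (\mathcal P_{i,k|t}\oplus\mathcal B). \tag{9}$$

By (9), a point common to the bodies of $i\neq j$ at stage $k$ would lie in the intersection (4), making them neighbors. It would also lie in the intersection (5), which is empty for neighbors. So the bodies are disjoint. Stage $k=0$ gives (3), and (7b) gives (2).

*(b)* Deleting the first term of a plan leaves a plan, because $\alpha_{i,k+1}\mathcal A\subseteq\alpha_{i,k}\mathcal A$ by (6), convexity and $\mathbf 0\in\mathcal A$. The new plan starts at $x_i(t+1)$, so it is feasible whenever (8) holds. The singletons $\mathcal P_{i,k|t+1}:=\{p_{i,k+1|t}\}\subseteq C_i\mathcal X_i$ are cells satisfying (8). By (a), they satisfy (5) for every pair of distinct agents, so they are admissible.

The final assertion follows by induction on $t$. ∎

**Remark 1.** Theorem 1 above contains [1, Thm. 1]. The wording there mentions only admissibility, but its proof chooses the new cells so that (8) holds, and [3, Thm. 1] states this requirement explicitly when it invokes [1]. The feasibility claim would be false for arbitrary admissible cells. Indeed, take a single immobile agent, with $f(x,u)=x=p$ and $\mathcal X=\mathbb R^3$. All convex cells are admissible, yet (7) is feasible at time $t+1$ only if they contain the agent's position, which is exactly (8). Part (a) does hold for arbitrary admissible cells.

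**Remark 2.** The proof does not use position invariance [1, Assumption 1], finiteness of $\mathcal M$, or any property of the cost. In particular, an agent whose solver fails may safely select its shifted plan.

### C. Algorithm

After a feasible initialization, agent $i$ repeats the following at each $t\ge1$:

1. Exchange the positions planned at time $t-1$ with the agents in $\mathcal N_i(t)$.
2. Construct cells as in Theorem 1(b).
3. Select a feasible point of (7), optimal if available, and apply its first input.

## IV. Application to Voronoi Cells

Singletons establish existence but leave no room to replan positions. The Voronoi construction of [7] and [1, Sec. IV], applied to the shifted plans, gives larger cells from neighbor data alone.

Fix $k\in\mathbb N_0^N$ and put $q_i:=p_{i,k+1|t}$. For $j\ne i$, Theorem 1(a) gives $d_{ij}:=\|q_j-q_i\|\ge\epsilon$, so $n_{ij}:=(q_j-q_i)/d_{ij}$ is well defined. Let $\mathcal Q_i$ be any convex subset of $C_i\mathcal X_i$ containing $q_i$, for instance $C_i\mathcal X_i$ itself when it is convex. Define

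$$\mathcal P_{i,k|t+1}:=\Big\{p\in\mathcal Q_i:\ n_{ij}^\top(p-q_i)\le\frac{d_{ij}-\epsilon}{2}\quad\forall j\in\mathcal N_i(t+1)\Big\}. \tag{10}$$

**Proposition 1.** *Under the hypotheses of Theorem 1, the cells (10) are admissible at time $t+1$ and satisfy (8).*

See the Appendix for the verification, which is not needed for Theorem 1.

## V. Discussion and Limitations

### A. Comparison with the original proof

The elementary facts used here are also present in [1]. The saving comes from proving separation once, for all pairs and all stages, before shifting the plans. Table I shows the effect.

**Table I.** The two proofs compared.

| Task | In [1] | Here |
|---|---|---|
| Separating neighbors and non-neighbors | Propositions 1–3 | Inclusion (9) |
| Retained, lost and new neighbors | Three cases | Not needed |
| Last prediction stage | Three separate checks | Constant tail of a plan |
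| Existence of new cells | Lemma 1, after the case analysis | Immediate from (a) |
| Closed-loop safety | Propositions 1–3 again | Stage $k=0$ of (a) |

### B. The envelope conditions

The bound on the sum in (6) is used once, in (a), and monotonicity is used once, in (b). Neither can be omitted. To see this, let $\epsilon=1$ and $\mathcal K=[-1,1]^3$, so that $\mathcal A=[-\frac12,\frac12]^3$. Take no state or input constraints, and let all cells at time $0$ be $\mathbb R^3$.

- *The sum.* Let $N=1$ and $\alpha_{i,0}=1+\delta$ with $0<\delta\le1$. Two single integrators at distance $2+\delta/2$ along a coordinate axis are not neighbors. Each may move $(1+\delta)/2$ toward the other, which leaves them at distance $1-\delta/2<\epsilon$.
- *Monotonicity.* Let $N=2$ and $(\alpha_0,\alpha_1)=(0,1)$. For one double integrator $p^+=p+v$, $v^+=v+u$ starting at rest, the inputs $w,-w$ are feasible for any nonzero $w\in\mathcal A$. At time $1$ the first position increment must equal $w\notin\alpha_0\mathcal A$, so (7) is infeasible for every choice of cells.

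### C. Limitations

As in [1], the guarantee assumes exact models, synchronous updates and hard constraints. It concerns the sampling instants and does not exclude deadlock. The tilted hyperplanes used for overtaking in [1] are covered whenever the resulting cells are admissible and satisfy (8).

## VI. Conclusion

The guarantees of anytime plug-and-play MPC follow from the inclusion (9) and one shift. The inclusion makes all plans pairwise collision-free, and the shifted plans are then feasible for suitable cells on whatever communication graph arises next.

## Appendix

### Proof of Proposition 1

Each set (10) is a convex subset of $C_i\mathcal X_i$. It contains $q_i$ because $d_{ij}\ge\epsilon$, which gives (8). Let $i,j$ be neighbors at time $t+1$, and take $p\in\mathcal P_{i,k|t+1}$ and $p'\in\mathcal P_{j,k|t+1}$. Since $n_{ji}=-n_{ij}$,

$$\|p'-p\|\ \ge\ n_{ij}^\top(p'-p)\ =\ d_{ij}-n_{ij}^\top(p-q_i)-n_{ji}^\top(p'-q_j)\ \ge\ \epsilon.$$

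The bodies at $p$ and $p'$ are therefore disjoint, which is (5). ∎

## References

[1] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[2] D. Saccani, L. Fagiano, M. N. Zeilinger, and A. Carron, "Model predictive control for multi-agent systems under limited communication and time-varying network topology," in *Proc. IEEE Conf. Decision and Control*, 2023. arXiv:2304.01649.

[3] J. Geurts, D. Saccani, M. N. Zeilinger, and A. Carron, "Distributed model predictive control with connectivity-based contracts," arXiv:2609.19912, 2026.

[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, no. 6, pp. 789–814, 2000.

[5] T. Schouwenaars, J. How, and E. Feron, "Decentralized cooperative trajectory planning of multiple aircraft with hard safety guarantees," in *Proc. AIAA Guidance, Navigation, and Control Conf.*, 2004.

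[6] T. M. Vielmetti, D. R. Agrawal, and D. Panagou, "R3R: Decentralized multi-agent collision avoidance with infinite-horizon safety," arXiv:2510.06436, 2025.

[7] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, no. 2, pp. 1047–1054, 2017.

[8] J. Park et al., "Online distributed trajectory planning for quadrotor swarm with feasibility guarantee using linear safe corridor," arXiv:2109.09041, 2021.

[9] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.
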